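# The Price of a Single Stopping Rule for Mutual Information Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An approximate filtering query asks whether the mutual information between a target and a candidate attribute exceeds a threshold η, with relative tolerance ε. The SWOPE framework of Chen and Wang answers it by sampling records until a stopping rule fires. We ask how close any single rule can come to the best rule for the input at hand. Our rules sample with replacement, must be correct on all distributions, and ignore the names of attribute values. Let T be the expected sample size of the best such rule tailored to the input.

For a query on a fixed number d ≥ 2 of attributes whose target has at most t values, we give one rule that samples O(T^d·min{t,T}·log log T) records in expectation, at constant failure probability. We do not bound its running time. In the worst case over inputs and thresholds, this sample bound is optimal up to polylogarithmic factors in two settings.

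- For mutual information (d = 2), the lower bound assumes t = Ω(log T), a polynomially large candidate support, and the same ε for both rules. The optimal exponent of T grows from 2 to 3 with t.
- For mutual information conditioned on a third attribute, it holds for every t ≥ 2, even if the single rule is given a larger constant ε. The optimal exponent grows from 3 to 4.

**Keywords:** Empirical Mutual Information; Stopping Rules; Instance Optimality; Lower Bounds

## 1 INTRODUCTION

Feature selection often starts by keeping the attributes whose mutual information with a target exceeds a threshold. Wang and Ding [15] answer such queries from a growing sample. Chen and Wang [6] allow either answer near the threshold and design stopping rules that use this freedom. Their rules treat all inputs with the same support sizes alike when bounding the sampling error, although some inputs can be decided much earlier than others.

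The limit of any improvement on an input P is OPT(P), the cost of the best rule that is correct everywhere but designed with P in mind. For estimating a bounded mean, one rule is within a constant factor of the analogous limit on every input [10]. We show that for mutual information the loss is polynomial, and we determine the polynomial.

Write T = OPT(P) + 3. Theorem 1 gives a single rule of cost O(T^d min{t,T} log log T) for any continuous score of d attributes that is unchanged by renaming values. The bound does not depend on the supports of the non-target attributes. Theorems 2 and 3 give matching lower bounds at suitable thresholds and support sizes, as summarized in Table 1.

**Table 1: Optimal cost of a single rule, up to polylog T.**

| Score | Cost | Conditions for the lower bound |
|---|---|---|
| I(X;Y) | T² min{t,T} | t = Ω(log T), η = Θ(1), same constant ε for both rules |
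| I(X;Y∣Z) | T³ min{t,T} | t ≥ 2, η about 1/T, the single rule may have a larger constant ε |
| I(X₁,…,X_{d−2};Y∣Z) | T^d min{t,T} | as in the previous row |

The upper bound rests on a new fact about subsampling. From O(n^d min{t,n}) records, one can learn the entire distribution of what a rule would see in n records.

The lower bounds hide a large contingency table in a roughly 1/T fraction of the records. The remaining records reveal which value is which. A tailored rule knows the table and can check it on a few of the rare records, whereas a general rule must sample almost as many rare records as the table has cells. The main difficulty is that, with only two attributes, the revealing records carry a constant amount of mutual information themselves. Ordinary sampling noise of order T^{−1/2} would drown the table. We arrange these records so that the first-order noise vanishes.

## 2 PRELIMINARIES

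### 2.1 Problem Definition

A query involves a fixed number d ≥ 2 of attributes. Attribute j takes values in a known set of size u_j. The first attribute is the target Y, and t = u₁. Let P be the joint empirical distribution of these attributes. A *score* s(P) is a continuous function that is unchanged when the values of any attribute are permuted. Logarithms are natural. For η > 0 and 0 < ε < 1, put τ₋ = (1−ε)η and τ₊ = (1+ε)η.

**Definition 1 (Pattern).** The pattern of a sequence of records states, for each attribute, which records have equal values. We write 𝓛_n(P) for the law of the pattern of n independent records from P.

**Definition 2 (Valid rule).** A rule draws independent records from P, sees only their pattern, and may use randomness. It stops almost surely and then accepts or rejects. It is *valid with failure probability* p_f if, for every distribution P on the given value sets,

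- it accepts with probability at most p_f when s(P) < τ₋, and
- it rejects with probability at most p_f when s(P) ≥ τ₊.

Unless stated otherwise, p_f = 1/10.

**Definition 3 (Tailored cost).** The cost of a rule on P is the expected number of records it draws. OPT(P) is the infimum of this cost over all valid rules.

**Remark.** Definition 2 is the filtering guarantee of [6, Definition 6] for one candidate, in the regime where the dataset size N tends to infinity. Samples of size M with and without replacement differ by at most M²/(2N) in total variation (TV). We do not treat samples that are a substantial part of the dataset.

The restriction to patterns only stops a tailored rule from exploiting the arbitrary integers that encode the values. Any rule can be converted to one that sees only patterns by permuting these integers at random. Its cost is then averaged over encodings, so our lower bounds also apply to general rules that look at the values.

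### 2.2 Existing Solutions

SWOPE [6] surrounds the sample mutual information by a confidence interval. It doubles the sample size M until the interval permits an answer. Its decisions depend only on the pattern. With support sizes treated as constants, its time for h attributes is O(h log(h log N/p_f) log²N/(ε²η²)).

Its sample size can be far above what is needed. Suppose all but u−1 records share one value of a candidate with support u, and let ε and η be constant. As N → ∞, SWOPE's interval contains [0, log(1+(u−1)/M)], so it draws Ω(u) records. Yet it is safe to reject after O(log u) equal values. By Fano's inequality, an attribute of entropy at least τ₊ has no value of probability above 1 − Ω(1/log u).

## 3 PROPOSED SOLUTION AND ITS OPTIMALITY

Section 3.1 presents the general rule. Section 3.2 states the tools for the lower bounds, and Section 3.3 applies them to mutual information. The proofs of Lemmas 2–4 are in Section 5.

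### 3.1 A General Stopping Rule

**Lemma 1.** *Suppose s(Q₋) < τ₋ and s(Q₊) ≥ τ₊, and both 𝓛_n(Q₋) and 𝓛_n(Q₊) are within TV distance 1/4 of 𝓛_n(P). Then OPT(P) ≥ 0.3n.*

*Proof.* By comparison with Q₋, a valid rule run on P accepts within n records with probability at most 0.35. By comparison with Q₊, the same bound holds for rejecting. So the rule draws more than n records with probability at least 0.3. □

**Learning the pattern law.** Given m records, let 𝓛̂ be the law of the pattern of n of them, drawn in random order without replacement.

**Lemma 2.** *There is a constant C_d such that, for every P and n, if the m records are independent draws from P and*

$$m\ \ge\ C_d\, n\Big(n+\prod_{j=1}^d\min\{u_j,n\}\Big),\tag{1}$$

*then E[TV(𝓛̂, 𝓛_n(P))] ≤ 1/40.*

**Main algorithm.** Algorithm 1 keeps the distributions whose pattern law agrees with the data. It stops once one answer is allowed for all of them.

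> **Algorithm 1: Filtering by pattern laws**
>
> For i = 1, 2, …:
> 1. Set n = 2^i and δ_i = p_f/(2i²). Let m be the least integer satisfying (1).
> 2. Draw ⌈6 log(1/δ_i)⌉ fresh samples of size m, and form 𝓛̂ for each.
> 3. Let 𝒞 be the set of Q with TV(𝓛_n(Q), 𝓛̂) ≤ 1/8 for more than half of these samples.
> 4. If no Q ∈ 𝒞 has s(Q) < τ₋, accept. Otherwise, if no Q ∈ 𝒞 has s(Q) ≥ τ₊, reject.

**Theorem 1.** *For every score and every p_f ≤ 1/10, Algorithm 1 is valid with failure probability p_f. On every P, with T = OPT(P) + 3, its cost is*

$$O\!\left(T^d\min\{t,T\}\,\log\frac{\log T}{p_f}\right).$$

*The constant depends only on d.*

*Proof.* By Lemma 2 and Markov's inequality, each 𝓛̂ is within 1/8 of 𝓛_n(P) with probability at least 4/5. Hoeffding's inequality then gives P ∈ 𝒞 in iteration i with probability at least 1 − δ_i. When P ∈ 𝒞, any answer given in step 4 is allowed for P. The failure probability is therefore at most Σδ_i ≤ p_f.

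Two majorities intersect, so any two members of 𝒞 have pattern laws within 1/4. Hence, if P ∈ 𝒞 and the algorithm continues, Lemma 1 gives OPT(P) ≥ 0.3n.

Let i* be the first iteration with 0.3·2^{i*} > OPT(P). The total cost through iteration i* satisfies the stated bound. Iteration i*+l is reached with probability at most δ_{i*}⋯δ_{i*+l−1} ≤ 1/(l!)². Its cost is at most C^l times that of iteration i*, where C depends only on d. Summing over l proves the bound. OPT(P) is finite because the score is continuous and ε > 0, so the algorithm stops almost surely. □

### 3.2 Tools for the Lower Bounds

From now on L is a large integer, q = 2^L and Δ = 1/q. Asymptotic notation refers to L → ∞, with d and the tolerances fixed.

**Hidden tables.** We need a nearly uniform table and a concentrated table that are hard to tell apart. The lemma below uses the moment-matching method of Wu and Yang [16].

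**Lemma 3.** *Let A = 2⁴⁸ and fix ξ > 0. There is a constant 0 < c < 1 with the following property. Take K cells, with q ≤ K ≤ q^d, divided into groups of a common size q′ ≥ 2. Let U be uniform on the cells. Then there are random distributions R₀, R₁ on the cells and a random set G of cells such that:*

*(a) With probability 1 − o(1), KL(R₀‖U) ≤ ξ.*

*(b) With probability at least 0.9, the pair (R₁, G) is* regular*, meaning that:*

- *R₁(G) ≥ 0.9 and |G| ≤ 2K/A;*
- *every cell has R₁-mass O(L²/K);*
- *if a cell is drawn from R₁, then a uniform cell of its group lies in G with probability at most 0.55.*

*(c) The laws of ⌊cK/L⌋ independent draws from R₀ and from R₁, each averaged over the choice of the table, are at TV distance o(1).*

**Anchors.** A tailored rule must recognize the cells of the table from the pattern alone. Give each attribute α a length 1 ≤ L_α ≤ L, and call some of its values *codes*, identified with {0,1}^{L_α}. For l ≤ L_α and b ∈ {0,1}, let the *anchor* (α,l,b) be a value of some other attribute. Anchors are distinct and are not codes. We call P *anchored* if:

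- every anchor has probability at least 1/(5dL);
- each code v of α occurs together with (α,l,v_l) with probability at least 1/(5dqL), for every l;
- no other value of α occurs together with an anchor (α,l,b).

A *naming* maps each value of each attribute to a code, an anchor, or a symbol ⊥. The *correct* naming keeps the codes and anchors and sends all other values to ⊥.

**Lemma 4.** *Let the score be mutual information or conditional mutual information. Let P be anchored, and let all u_j and 1/(εη) be q^{O(1)}. Suppose a test takes a naming and n records, and uses only the pattern and the names of these records. Suppose that it passes*

- *with probability at least 1 − e^{−L²} on P with the correct naming, and*
- *with probability at most e^{−L²} on every Q with s(Q) < τ₋, under every naming.*

*Then OPT(P) = O(n + qL³).*

Both lower bounds build an input P_b from the table R_b, for b ∈ {0,1}. We call P₁ regular when (R₁, G) is.

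**Lemma 5.** *Suppose s(P₀) < τ₋ with probability 1 − o(1), and s(P₁) ≥ τ₊ whenever P₁ is regular. Suppose also that the averages of 𝓛_m(P₀) and 𝓛_m(P₁) are at TV distance o(1). Then every valid rule has cost at least m/2 on some regular P₁.*

*Proof.* On average over P₀, and hence over P₁, the rule accepts within m records with probability at most 0.1 + o(1). Regularity has probability at least 0.9, so for some regular P₁ this probability is at most 0.12. On that input the rule rejects with probability at most 0.1. It therefore draws more than m records with probability above 1/2. □

### 3.3 Lower Bound for Mutual Information

**Theorem 2.** *Fix 0 < ε < 1. For large L, let the candidate X have q⁸ values and the target Y have t values, where 4L ≤ t ≤ q⁸. There is a threshold η, with (1−ε)η = log 5 + o(1), such that every valid rule for I(X;Y) has an input P with*

$$\mathrm{OPT}(P)=O(qL^4)\qquad\text{and}\qquad \mathrm{cost}=\Omega\big(q^2\min\{t,q\}/L\big).$$

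*Proof.* Let q′ = 2^{L′} be the largest power of two not exceeding min{q, t/4}. Then q′ ≥ L/2. Put L_X = L and L_Y = L′.

**Construction.** We first define distributions on names. The names of X are its q codes, the 2L′ anchors (Y,l,b), and ⊥. The names of Y are its q′ codes, the 2L anchors (X,l,b), and ⊥. On these two sets, let ν and ν′ spread mass 2/5 uniformly over the codes, spread 2/5 uniformly over the anchors, and put 1/5 on ⊥.

Let E consist of the pairs

$$\big(x,(X,l,x_l)\big),\qquad \big((Y,l,y_l),y\big),\qquad(\bot,\bot),$$

over all codes x, y and positions l. The set E is a disjoint union of at most 5L rectangles: one for each anchor, and {(⊥,⊥)}. Every row of E has ν′-mass 1/5, and every column has ν-mass 1/5. Therefore Φ = 5·1_E·(ν⊗ν′) is a distribution with marginals ν and ν′.

Apply Lemma 3 with ξ = 1/2 to the K = qq′ pairs of codes, grouped by their first coordinate. These pairs lie outside E. Put

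$$\bar P_b=(1-\Delta)\Phi+\Delta R_b .$$

To obtain P_b, replace each record (⊥,⊥) by a pair (x,y) of new values. Here y is uniform on q′ new target values, and x lies in a set F of q⁷ new candidate values. In P₀, x is uniform on F and independent of y. In P₁, F is split into q′ equal blocks, and x is uniform on the block indexed by y.

These inputs use at most q⁸ candidate values and 2q′ + 2L ≤ t target values. Each P_b is anchored, and its correct naming turns it into P̄_b.

**Scores.** Define

$$I_0=(1-\Delta)\log\big(5(1-\Delta)\big)+\Delta\log(25\Delta/4),$$

and choose η so that τ₋ = I₀ + Δ. On pairs of codes, ν⊗ν′ equals (4/25)U. By Lemma 3(a), with probability 1 − o(1),

$$I(P_0)=I(\bar P_0)\le \mathrm{KL}(\bar P_0\|\nu\otimes\nu')=I_0+\Delta\,\mathrm{KL}(R_0\|U)<\tau_- .$$

On the other hand, I(P₁) = I(P̄₁) + ((1−Δ)/5) log q′. This exceeds τ₊ for large L.

**Every valid rule is slow.** Let m = ⌊cK/(2ΔL)⌋, so m ≤ q³. With probability 1 − o(1), at most ⌊cK/L⌋ of m records come from the table. Under either P_b, some value of F repeats with probability at most m²/q⁷ = o(1).

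Treat all occurrences of values of F as distinct. This changes each pattern law by o(1), and afterwards the two experiments differ only in their draws from the table. Lemma 3(c) thus verifies the last hypothesis of Lemma 5. Every valid rule has cost Ω(q²q′/L) on some regular P₁.

**A tailored rule is fast.** Fix a regular (R₁, G). Let Q be any distribution on pairs of names, and let Q^× = Q_X⊗Q_Y. Put ζ = √(Δ/(25L)). We claim that I(Q) ≥ τ₋ whenever

1. Q(E^c) ≤ Δ(1 + 1/L);
2. Q(G) ≥ Δ/2;
3. Q^×(G) ≤ 1/A;
4. |Q_X(S) − ν(S)| ≤ ζ and |Q_Y(S′) − ν′(S′)| ≤ ζ for each of the rectangles S×S′ that make up E.

Write Q_X = ν + δ and Q_Y = ν′ + δ′. The rows of E have equal ν′-mass, and its columns have equal ν-mass. So the terms of Q^×(E) that are linear in δ or δ′ vanish, and condition 4 gives

$$Q^\times(E)=\frac15+\sum_{S\times S'}\delta(S)\,\delta'(S')\le\frac15+5L\zeta^2=\frac{1+\Delta}5.\tag{2}$$

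For every positive function f, the inequality log x ≤ x − 1 gives the variational bound [11]

$$I(Q)\ge \mathbb E_Q[\log f]+1-\mathbb E_{Q^\times}[f].$$

Take f = 5(1−Δ) on E, f = 25AΔ/4 on G, and f = 25Δ/4 elsewhere. By (2) and condition 3, E_{Q^×}[f] ≤ 1 + 13.5Δ.

Let a = log(4(1−Δ)/(5Δ)). Then 0 < a < L and I₀ = log(5(1−Δ)) − aΔ. Since log A > 32, conditions 1 and 2 give

$$\mathbb E_Q[\log f]=\log\big(5(1-\Delta)\big)-a\,Q(E^c)+Q(G)\log A\ \ge\ I_0+15\Delta .$$

Thus I(Q) ≥ I₀ + 1.5Δ, which proves the claim.

The distribution P̄₁ satisfies the four conditions with room to spare. It has P̄₁(E^c) = Δ and P̄₁(G) ≥ 0.9Δ. Its marginals are within TV distance Δ ≤ ζ/2 of ν and ν′. Consequently P̄₁^×(G) ≤ 8/(25A) + 2Δ ≤ 1/(2A).

The test compares each empirical frequency with the midpoint of the corresponding gap. For condition 3, it pairs the X-name of one record with the Y-name of another. By Chernoff bounds, O(qL⁴) records suffice to pass P̄₁, and to fail any Q that violates a condition, each with error at most e^{−L²}. Condition 1 is the most expensive, since it requires relative accuracy Θ(1/L) on an event of probability Δ.

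Naming cannot increase mutual information. So an input with score below τ₋ violates a condition under every naming. Lemma 4 now gives OPT(P₁) = O(qL⁴). □

The certificate above clears τ₋ by only Θ(1/q), so Theorem 2 needs both rules to meet the same tolerance. The next section has no such restriction.

## 4 EXTENSION TO CONDITIONAL MUTUAL INFORMATION

Feature selection also uses the information that a candidate adds to an attribute Z that has already been chosen [7]. We allow the candidate to be a tuple X = (X₁,…,X_{d−2}), and take the score to be I(X;Y∣Z).

**Theorem 3.** *Fix d ≥ 3 and 0 < ε₀ ≤ ε < 1. For large L, let the target have t values, where 2 ≤ t ≤ 2q, and let every other attribute have 2q values. Put η = 1/(200q). Every rule that is valid with tolerance ε has an input P with*

$$\mathrm{OPT}(P)=O(qL^3)\qquad\text{and}\qquad\mathrm{cost}=\Omega\big(q^d\min\{t,q\}/L\big),$$

*even when OPT is defined with tolerance ε₀.*

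*Proof.* Give the target q′ codes, where q′ is the largest power of two not exceeding min{t,q}. Give every other attribute q codes.

**Construction.** Define a distribution Φ by the following steps.

1. Choose an attribute α, a code v of α, and a position l ≤ L_α, each uniformly. Set α to v.
2. Put the anchor (α,l,v_l) in attribute Z if α ≠ Z, and in attribute X₁ if α = Z.
3. If α ≠ Y, set Y to an independent uniform code.
4. Set all remaining attributes to ⊥.

Apply Lemma 3 with ξ = (1−ε)/400 to the K = q^{d−1}q′ tuples of codes, grouped by (x,z). Put P_b = (1−Δ)Φ + ΔR_b. This input is anchored. Let D be the event that all non-target values are codes. It holds exactly for the records from the table.

**Score of P₀.** For every conditional law κ(y∣z),

$$I(X;Y\mid Z)\le\mathbb E\log\frac{P_0(Y\mid X,Z)}{\kappa(Y\mid Z)} .$$

Take κ(·∣z) = P₀(·∣z) when z is an anchor (Y,l,b), and take it uniform on the target codes otherwise. Records from Φ contribute zero. Records from the table contribute at most Δ·KL(R₀‖U), by the chain rule. So with probability 1 − o(1), the score is at most ξΔ < (1−ε)η.

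**A tailored rule is fast.** Fix a regular (R₁, G). Consider any input Q and any naming, and interpret D and G through that naming. On the original values, define Q̃(x,y,z) = Q(x,z)Q(y∣z). Suppose that

$$Q(D)\ge\Delta/2,\qquad Q(G\mid D)\ge0.8,\qquad \tilde Q(G\mid D)\le0.7.\tag{3}$$

The event D depends only on (x,z), so Q̃(D) = Q(D). The chain rule and Pinsker's inequality give

$$s(Q)=\mathrm{KL}(Q\|\tilde Q)\ge 2\,Q(D)\,(0.1)^2\ge 2\eta.\tag{4}$$

For P₁ with the correct naming, the first two quantities in (3) are Δ and at least 0.9. For the third, note that each code z has mass (1−Δ)/(dq) from Φ and mass O(ΔL²/q) from the table. Hence the law of Y given z is within TV distance o(1) of uniform, and regularity bounds the third quantity by 0.6. In particular, (4) gives s(P₁) ≥ 2η ≥ (1+ε)η.

We test (3) using three independent batches of O(qL²) records. The first batch estimates Q(D). From the second, take the first r = Θ(L²) records that lie in D. Replace the target value of each by that of the first unused record of the third batch with the same value of Z.

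With unlimited batches, this gives r independent draws from Q(·∣D) before the replacement, and r independent draws from Q̃(·∣D) after it. Compare the three frequencies with 0.75Δ, 0.85 and 0.65. If a batch runs short, the test fails, which can only lower the probability of passing.

Under P₁, the event D and every code of Z have probability at least 1/(2dq). With suitable constants, Chernoff bounds show that P₁ passes, and that any input violating (3) fails, each with error at most e^{−L²}. By (4), every input of score below (1−ε₀)η violates (3). Lemma 4 gives OPT(P₁) = O(qL³).

**Every valid rule is slow.** Among m = ⌊cK/(2ΔL)⌋ records, at most ⌊cK/L⌋ come from the table, with probability 1 − o(1). The other records have the same law under P₀ and P₁. Lemmas 3(c) and 5 give cost Ω(q^d q′/L) on some regular P₁. □

## 5 THEORETICAL ANALYSIS

**Proof of Lemma 2.** The *mask* of a sequence of n records replaces by ∗ every value that occurs only once in its attribute. The other values are *shown*. The pattern is a function of the mask, so it suffices to prove the bound for masks.

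Let p(g) be the probability of mask g for n independent records. Let p̂(g) be its probability under subsampling from the m records, so E p̂(g) = p(g). Only masks with p(g) > 0 matter. Put γ = 1/60 and V = edn²/γ.

*Step 1: typical masks.* Write p_v for the marginal probability of a value v. Call a mask *typical* if, in every attribute and for every j ≥ 1, fewer than j shown values have p_v < j/V.

Any j given values of one attribute all repeat with probability at most ∏(n²p_v²/2). The sum of p_v² over values with p_v < j/V is at most j/V. So the mask is atypical with probability at most

$$d\sum_{j\ge1}\frac{(n^2j/2V)^j}{j!}\le d\sum_{j\ge1}\Big(\frac{en^2}{2V}\Big)^j\le\gamma .$$

Any j values of one attribute that are shown in a typical mask satisfy ∏p_v ≥ j!/V^j. The sum of ∏p_v over all j-element sets is at most 1/j!. Hence, over all typical masks together, the number of such j-element sets is at most

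$$V^j/(j!)^2.\tag{5}$$

*Step 2: overlapping subsamples.* The quantity E p̂(g)² is the probability that two independently chosen subsamples ω and ω′ both have mask g. Describe their overlap by a set S ⊆ [n] and an injection σ: S → [n]. For i ∈ S, position i of ω′ uses the same draw as position σ(i) of ω. The records of ω′ outside S are independent of ω.

A given overlap with |S| = r has probability at most (2/m)^r, since m ≥ 2n. The empty overlap contributes at most p(g)².

Suppose both masks equal g. Then the two subsamples have the same repeated values, so a shared record is masked in the same way in both. Writing g_i for row i of g, we get

$$g_i=g_{\sigma(i)}\quad\text{for all }i\in S.\tag{6}$$

Moreover, the records of ω′ outside S must *fit* g, meaning that some completion of them has mask g. By independence, both masks equal g with probability at most p(g) times the probability of fitting. Therefore

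$$\mathbb E\sum_{g\text{ typical}}\frac{(\hat p(g)-p(g))^2}{p(g)}\le\sum_{r\ge1}\binom nr\Big(\frac2m\Big)^rN_r .\tag{7}$$

Here N_r is the maximum, over sets S of size r and records outside S, of the number of pairs (g,σ) such that g is typical, the records fit g, and (6) holds.

*Step 3: counting.* Fix S and the records outside it. A value in these records is shown exactly when it repeats among them or is shown in a row of S. So the rows g_i with i ∈ S determine g.

If σ(i) ∉ S, then by (6) the row g_i is a masked copy of a fixed record. There are at most 2^d n choices for the pair (σ(i), g_i).

Let ρ be the number of remaining indices of S. Each has at most r choices of σ(i). We count their rows one attribute at a time. Call a shown value *new* if it is absent from the fixed records. An entry that does not hold a new value has at most n possibilities, including ∗. Each new value occurs only in these ρ rows, and it occurs there at least twice.

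Suppose j new values fill w ≥ 2j entries. By (5), the number of possibilities is at most

$$\binom\rho w\frac{V^j}{(j!)^2}\,j^{w}\,n^{\rho-w}\le\binom\rho w(e^2V)^j\,n^{\rho-2j}\le\binom\rho w\big(e\sqrt V\big)^\rho .$$

Summing over w and j gives at most (4e√V)^ρ. An attribute with u values also has at most (u+1)^ρ possibilities. So the ρ rows have at most β^ρ possibilities, where

$$\beta=\prod_{j=1}^d\min\{u_j+1,\,4e\sqrt V\}=O\Big(\prod_{j=1}^d\min\{u_j,n\}\Big).$$

Summing over the choice of the ρ indices gives N_r ≤ (rβ + 2^d n)^r ≤ r^r(β + 2^d n)^r.

*Step 4: conclusion.* The right side of (7) is at most Σ_{r≥1}(2en(β + 2^d n)/m)^r. For a large enough C_d, this is at most γ². By Cauchy–Schwarz, typical masks contribute at most γ to E‖p̂ − p‖₁. Atypical masks contribute at most 2γ. The expected TV distance is thus at most 3γ/2 = 1/40. □

**Proof of Lemma 3.** Put J = (d+1)L. Take the nodes x_j = Bj² for 1 ≤ j ≤ J, where B > A is a constant to be chosen. Their Lagrange basis polynomials ℓ_j satisfy

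$$|\ell_j(A)|\le|\ell_j(0)|=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le2 .$$

Let w_j = (A−1)ℓ_j(A)/(x_j−1), so |w_j| ≤ 2A/(Bj²). For a polynomial f of degree at most J, interpolating (f(x) − f(1))/(x−1) at the nodes gives

$$f(A)-f(1)=\sum_jw_j\big(f(x_j)-f(1)\big).$$

Write w = Σ|w_j|, let w_j^± be the positive and negative parts of w_j, and let [x] denote a unit mass at x. The identity shows that the probability measures

$$\pi_0=\frac{[1]+\sum_j(w_j^+[x_j]+w_j^-[1])}{1+w},\qquad\pi_1=\frac{[A]+\sum_j(w_j^+[1]+w_j^-[x_j])}{1+w}$$

have the same moments up to order J.

Define μ_b({x}) = π_b({x})/x for x ≥ 1, and put the remaining mass at 0. Both μ_b have mean 1 and are supported in [0, BJ²]. Their moments agree up to order J+1. Choose B so large, independently of J, that

$$\mathbb E_{\mu_0}[W\log W]\le\sum_{j\ge1}\frac{2A\log(Bj^2)}{Bj^2}\le\frac\xi2,\qquad A\,\mu_1(\{A\})=\frac1{1+w}\ge0.95 .$$

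Give each cell i an independent weight W_i ∼ μ_b. Let R_b be proportional to the weights, or uniform if they all vanish. For b = 1, let G = {i : W_i = A}.

*Parts (a) and (b).* The weights are O(L²), and K ≥ 2^L. By Chebyshev's inequality, with probability 1 − o(1) the averages of W_i, of W_i log W_i and of 1{W_i = A} are within o(1) of their means. If W̄ is the average weight, then

$$\mathrm{KL}(R_0\|U)=\frac1{K\bar W}\sum_iW_i\log W_i-\log\bar W.$$

This proves (a). The same concentration gives the first two items of (b).

The probability in the last item of (b) is at most

$$\frac1{q'}+\frac1{K\bar W}\sum_i\frac{W_i}{q'}\,\big|\{i'\in G:\ i'\ne i,\ i'\text{ in the group of }i\}\big| .$$

By independence, the sum has mean at most K/A. It is therefore at most K/40 with probability at least 1 − 40/A. When also W̄ ≥ 1/2, the displayed quantity is at most 0.55.

*Part (c).* Put λ = 1/(4eBJ), and give cell i a Poisson count of mean λW_i ≤ J/(4e). Expand e^{−x}x^k/k! in powers of x and use the matching moments. For one cell, the two averaged laws of the count are at TV distance at most

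$$\sum_{r>J}\frac{(J/2e)^r}{r!}\le2^{-J}.$$

Over all cells the distance is at most K2^{−J} ≤ 1/q.

With probability 1 − o(1), the total count is at least λK/2. Given the weights and the total, listing the counted cells in random order produces independent draws from R_b. Keeping the first ⌊λK/2⌋ draws proves (c), with c = 1/(8eB(d+1)). □

**Proof of Lemma 4.** The tailored rule first draws O(qL³) records. In each attribute, at most 10dL values have frequency at least 1/(10dL). The rule tries every assignment of the anchors to distinct frequent values of the appropriate attributes. There are at most (10dL)^{2dL} assignments.

Each assignment defines a naming. The assigned values are named as anchors. Any other value of α is named v if, among the anchors (α,·,·), it was seen with exactly those of the form (α,l,v_l) for l ≤ L_α. All remaining values, including unseen ones, are named ⊥.

On P, with probability at least 1 − e^{−L²}, every anchor is frequent and every code is seen with each of its anchors. In that case the list contains the correct naming.

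The rule then draws n fresh records and accepts if the test passes under some listed naming. Otherwise it draws q^{O(1)} further records, and accepts exactly when the score of their empirical distribution is at least η. All these steps depend only on the pattern.

The last step errs with probability at most 1/20. Indeed, the score is a signed sum of at most four entropies. With M records and k possible outcomes, the sample entropy has bias at most k/M and variance O(log²M/M) [12].

On an input with score below τ₋, some listed naming passes with probability at most (10dL)^{2dL}e^{−L²} = o(1). So the rule is valid. On P, the last step is reached with probability at most 2e^{−L²}, and it adds o(1) to the cost. □

## 6 RELATED WORK

The closest earlier work is on competitive testing. Acharya et al. [2] compare one closeness test with the best symmetric test tailored to a pair of distributions. If the tailored test uses n samples, they show that about n^{3/2} samples suffice and about n^{7/6} can be necessary. Our benchmark follows theirs, and it also resembles the unlabeled certificates of Grossman et al. [8]. Narayanan et al. [10] give instance-optimal or nearly instance-optimal stopping rules for means and quantiles.

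For one attribute, general competitive bounds follow by counting unordered patterns, of which there are exp(O(√n)) [1]. With two attributes, an unordered pattern is a bipartite multigraph. There are superexponentially many of these, so that argument does not apply. Lemma 2 instead uses the subsampling estimator of Politis and Romano [13] and the standard overlap expansion for U-statistics. Its new ingredient is the mask, which forces condition (6).

Worst-case sample sizes have been studied for entropy estimation [9, 16] and for testing whether mutual information or conditional mutual information is zero [4, 5, 14]. Those bounds are stated in terms of support sizes and do not compare with a tailored rule. Lemma 3 adapts the moment matching and size-biasing of [16]. Identifying values by their neighbours among a few frequent values is an idea from the canonical graph labeling of Babai, Erdős and Selkow [3].

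## 7 CONCLUSION

If a tailored rule can decide a filtering query on d attributes with T records, then a single rule can decide it with O(T^d min{t,T} log log T) records. Under the conditions of Theorems 2 and 3, only polylogarithmic factors can be saved. With large supports, the optimal exponent is therefore 3 for mutual information and 4 for conditional mutual information.

For two attributes, we have not determined the exponent when t = o(log T), or when the single rule has a larger tolerance than the tailored one. Top-k queries and an efficient implementation of Algorithm 1 are also outside our results.
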